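\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\luk}{\L u\-ka\-sie\-wicz}
\newcommand{\toe}{^{\langle e \rangle}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\App}{\mathsf{APPROX}}

\title[Formulas with nonexpansive connectives]
{Approximating formulas with nonexpansive connectives in logarithmic space and nearly logarithmic depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A connective on $[0,1]$ is nonexpansive if an error in any one argument causes no larger error in its value. Examples are the \luk\ connectives, including the biconditional, as well as the product and the mean. Let $\phi$ be a formula of size $s$ and of any shape, built from arbitrary nonexpansive connectives of bounded arity. Suppose $\phi$ separates two sets of boolean inputs with margin $s^{-O(1)}$. We prove that these sets are separated by a branching program of size $s^{O(1)}$, and by a boolean formula of depth $O(\log s\log\log s)$. Rounding followed by Spira's method gives depth $O(\log^2 s)$. Our depth bound is nonuniform. The first bound comes from an algorithm that runs in logarithmic space for every fixed finite set of nonexpansive connectives computable in linear space. Both nonuniform bounds extend to truth values in bounded metric spaces of fixed doubling dimension. In this way we obtain a converse, with no new variables, to the Mundici--Picardi encoding of unreliable boolean premises in \luk\ logic.
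\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Foreword}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout, formulas are trees, and the {\it size} of a formula is its number of nodes. A connective $f\colon[0,1]^k\to[0,1]$ is {\it nonexpansive} if
$$
|f(a_1,\dots,a_k)-f(b_1,\dots,b_k)|\le |a_1-b_1|+\dots+|a_k-b_k|.
$$
The connectives $\neg,\oplus,\odot,\wedge,\vee,\to,\leftrightarrow$ of infinite-valued \luk\ logic \L$_\infty$ have this property. So do the product, the mean, and every copula.

\medskip
For a finite set $\mathcal C$ of connectives, the {\it Approximate Value problem} is as follows:

\smallskip
\noindent INSTANCE: A formula $\phi$ over $\mathcal C$, a rational valuation $V$ of its variables, a rational number $\tau$, and an integer $m\geq1$ written in unary, with the promise that $V(\phi)\notin(\tau,\tau+1/m)$.

\smallskip
\noindent QUESTION: Is $V(\phi)\ge\tau+1/m$?

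\medskip
Mundici and Picardi \cite{mp} showed that \L$_\infty$ can express, concisely and with no new variables, that a boolean conclusion survives the loss of a prescribed number of premises. They move the truth values $0,1$ to $\frac1{e+1},\frac e{e+1}$ and let the connectives keep account of the premises that fail. This raises a converse question. How much more than boolean logic can a real-valued logic express by short formulas, if its connectives do not amplify errors?

We show that the gain is small, whichever connectives are used. Let $\phi$ have size $s$ and nonexpansive connectives of bounded arity, and suppose $\phi$ separates two sets of boolean inputs with margin $s^{-O(1)}$. By Theorem \ref{theorem:main}, the two sets are also separated by
\begin{itemize}
\item[(i)] a branching program of size $s^{O(1)}$, and
\item[(ii)] a boolean formula of depth $O(\log s\log\log s)$, hence of size $s^{O(\log\log s)}$.
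\end{itemize}
Nothing is assumed about the shape of $\phi$, and each node may carry a different connective. Statement (ii) is nonuniform. Statement (i) has a uniform version: the Approximate Value problem is solvable in logarithmic space whenever the connectives in $\mathcal C$ are nonexpansive and computable in linear space (Corollary \ref{corollary:logspace}). The application to \cite{mp} is Corollary \ref{corollary:luk}.

Section \ref{section:formulas} contains the preliminary material. Sections \ref{section:space} and \ref{section:depth}, which are independent of each other, give the constructions behind (i) and (ii). The main results are in Section \ref{section:main}. There we also show that one expanding connective, such as $X\oplus X$, together with the nonexpansive ones, suffices to simulate all branching programs.

\smallskip
For a fixed finite set of truth values, logarithmic depth and space are classical \cite{spira,lynch,buss}. In our setting one must round to about $\log s$ binary digits, and Spira's method then gives depth and space $O(\log^2s)$. We know of two earlier ways of doing better.

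The first is to balance the formula inside its own algebra. This works when the formulas with one hole can be described by a few parameters \cite{brent,gl}. It applies to $\neg,\oplus,\odot,\wedge,\vee$, and we claim no gain for these connectives alone. It fails once $\leftrightarrow$ is taken as primitive (Proposition \ref{proposition:nobalance}). The second is the algorithm of Cook and Mertz \cite{cm} for the Tree Evaluation problem \cite{cmwbs}. It handles trees of logarithmic height with arbitrary tables on $O(\log s)$-bit values, in space $O(\log s\log\log s)$. For nonexpansive connectives and trees of any height, we obtain that quantity as a bound on {\it depth}, and we reduce the space to $O(\log s)$.

Nonexpansiveness is also used in \cite{amp}, to simulate syntactic stochastic and quantum branching programs. There the margin must persist when different occurrences of a variable receive different values. We make no such assumption.

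Several of our tools are borrowed. Colored nets go back to Assouad \cite{assouad}, and they play here the role of the redundant digits of on-line arithmetic \cite{te}. Heavy paths come from \cite{st}. The recursive pattern of checking and rewinding in Section \ref{section:depth} is modeled on interactive coding \cite{schulman}. For background, see \cite{cdm} on \L$_\infty$ and \cite{jukna} on boolean complexity.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Formulas with values in a metric space}
\label{section:formulas}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We fix a bound $r\ge2$ on the arity of connectives and put
\begin{equation}
\label{equation:constants}
c=6(r+1),\qquad K=2c+5.
\end{equation}
Unless otherwise stated, implied constants depend only on $r$. Logarithms are to base $2$.

Boolean formulas are built from variables and negated variables by binary $\wedge$ and $\vee$. A {\it branching program} is a directed acyclic graph with a start node, whose sinks accept or reject. Every other node reads a variable and has one outgoing edge for each of its two values. The size of the program is its number of nodes.

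\begin{definition}
Let $d\ge1$ be an integer. A {\it truth space of dimension at most $d$} is a nonempty metric space $(M,\rho)$ of diameter at most $1$, in which every closed ball is covered by $2^d$ closed balls of half its radius.
\end{definition}

The main example is $[0,1]$, with $d=1$. By comparing volumes, every nonempty subset of diameter at most $1$ of a $k$-dimensional normed space is a truth space of dimension $O(k)$.

\begin{definition}
\label{definition:formula}
An {\it $M$-valued formula} $\phi(X_1,\dots,X_n)$ is a finite rooted tree with the following labels. Each leaf carries a variable $X_i$ and a map $\{0,1\}\to M$. Each node $u$ other than the root carries a real number $\lambda_u>0$. Each node $v$ with children $u_1,\dots,u_k$, where $1\le k\le r$, carries a function $f_v\colon M^k\to M$ such that
$$
\rho(f_v(a),f_v(b))\le\sum_{i=1}^k\lambda_{u_i}\,\rho(a_i,b_i)\quad\mbox{ for all }a,b\in M^k.
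$$
An input $x\in\{0,1\}^n$ gives each node $v$ a value $\val_x(v)\in M$, by evaluation from the leaves upwards. The value of the root is denoted $\phi(x)$.

Let $\Lambda_v$ be the product of the $\lambda_u$ along the path from $v$ to the root, the root being excluded. The {\it sensitivity} of $\phi$ is $\Lambda=\max_v\Lambda_v\ge1$.
\end{definition}

When all connectives are nonexpansive we take $\lambda_u=1$ for every $u$, so that $\Lambda=1$. Constants are leaves with a constant map. For $M=[0,1]$, a truth value given by its binary digits is the $\oplus$-sum of leaves with values $0$ or $2^{-i}$.

\begin{proposition}
\label{proposition:rescale}
For each node $v$ let $\rho_v=(\Lambda_v/\Lambda)\rho$. Then $(M,\rho_v)$ is a truth space of dimension at most $d$, the metric at the root is $\rho/\Lambda$, and
\begin{equation}
\label{equation:nonexpansive}
\rho_v(f_v(a),f_v(b))\le\sum_{i=1}^k\rho_{u_i}(a_i,b_i).
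\end{equation}
\end{proposition}

\begin{proof}
We have $0<\Lambda_v\le\Lambda$ and $\Lambda_{u_i}=\Lambda_v\lambda_{u_i}$.
\end{proof}

In Sections \ref{section:space} and \ref{section:depth} every point is attached to a node $v$, and $\dist$ stands for the corresponding $\rho_v$. We also omit $v$ from the following notation.

\begin{proposition}
\label{proposition:nets}
For each node and each $i\in\mathbb Z$ there are a finite set $N_i\subseteq M$, a map $a\mapsto[a]_i$ from $M$ to $N_i$, and a coloring of $N_i$ with at most $2^{d(K+1)}$ colors, such that:
\begin{itemize}
\item[(i)] $\dist(a,[a]_i)\le2^{-i}$ for all $a\in M$;
\item[(ii)] $N_0$ is a singleton, and $|N_i|\le2^{d(i+1)}$ for $i\ge0$;
\item[(iii)] distinct points of $N_i$ of the same color are more than $2^{K-i}$ apart.
\end{itemize}
\end{proposition}

\begin{proof}
Let $N_i$ be a maximal set of points at pairwise distance greater than $2^{-i}$. Maximality gives (i). A closed ball of radius $2^{-i-1}$ contains at most one point of $N_i$. Hence, for $k\ge0$, a closed ball of radius $2^{k-i}$ contains at most $2^{d(k+1)}$ of them. Since the diameter is at most $1$, (ii) follows by taking $k=i$. Taking $k=K$ and coloring greedily gives (iii).
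\end{proof}

Thus a point of $N_i$ takes $O(di)$ bits to write down for $i\geq 1$, while its color takes $O(d)$ bits.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Forgetting and recomputing truth values}
\label{section:space}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A recursive evaluation keeps one truth value on the stack while it computes another. We shall keep only the last few digits of that value. The leading digits will be recovered by a new evaluation at lower precision.

\begin{proposition}
\label{proposition:decode}
Let $a_i\in N_i$ for $i=0,\dots,m$, and suppose
\begin{equation}
\label{equation:chain}
\dist(a_{i-1},a_i)\le6\cdot2^{-i}\qquad(i=1,\dots,m).
\end{equation}
Then the colors of $a_1,\dots,a_m$ determine $a_m$.
\end{proposition}

\begin{proof}
The point $a_0$ is the only element of $N_0$. Since $12\le2^K$, the point $a_i$ is the only element of $N_i$ of its color within $6\cdot2^{-i}$ of $a_{i-1}$.
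\end{proof}

Write $|v|$ for the size of the subformula with root $v$. The {\it heavy} child of a node is its leftmost child of largest size. The other children are {\it light}.

\begin{definition}
\label{definition:approx}
Fix an input $x$. For a node $v$ and an integer $j\ge1$, the procedure $\App(v,j)$ is as follows. Let $v_0,\dots,v_T=v$ be the path in which $v_0$ is a leaf and $v_{t-1}$ is the heavy child of $v_t$. Put $w_0=1$ and $w_t=|v_t|-|v_{t-1}|$ for $t\ge1$, and let
$$
k_t=\lceil\log(2r|v|/w_t)\rceil,\qquad m_t=j+k_t .
$$
Start with $z_0=[\val_x(v_0)]_{m_0}$. For $t=1,\dots,T$, perform three steps. They define points $a_i(u)\in N_i$ for all children $u$ of $v_t$ and all $1\le i\le m_t$.
\begin{itemize}
\item[(1)] For $\max(0,j-k_t)<i\le m_t$, let $a_i(v_{t-1})=[z_{t-1}]_i$ and record its color. Then erase $z_{t-1}$.
\item[(2)] For $i=m_t,m_t-1,\dots,1$, in this order, and for each child $u$ of $v_t$ such that $a_i(u)$ was not defined in (1), compute $a_i(u)=\App(u,i)$. Record its color and erase the point.
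\item[(3)] Recover the points $a_{m_t}(u)$ from the recorded colors, as in Proposition \ref{proposition:decode}. Apply $f_{v_t}$ to them, and then $[\,\cdot\,]_{m_t}$, to get $z_t$. Erase the record.
\end{itemize}
Finally return $[z_T]_j$.
\end{definition}

\begin{proposition}
\label{proposition:correct}
$\App(v,j)$ returns a point of $N_j$ within $2\cdot2^{-j}$ of $\val_x(v)$.
\end{proposition}

\begin{proof}
We argue by induction on $|v|$. All recursive calls are to proper descendants of $v$. Since $\sum_tw_t=|v|$, the numbers
$$
\eta_t=2r\,(2^{-m_0}+\dots+2^{-m_t})
$$
are at most $2^{-j}$. It is therefore enough to prove, by induction on $t$, that
$$
\dist(z_t,\val_x(v_t))\le\eta_t .
$$
The case $t=0$ is clear.

Let $t\ge1$ and let $u$ be a child of $v_t$. We first check (\ref{equation:chain}) for the points $a_i(u)$, where $a_0(u)$ is the element of $N_0$. For $i=1$ it holds because the diameter is at most $1$. For $i\geq 2$ there are three cases.

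If both points come from step (1), their distance is at most $2^{-i}+2\cdot2^{-i}$. If both come from step (2), it is at most $2\cdot2^{-i}+4\cdot2^{-i}$. In the remaining case $u=v_{t-1}$ and $i=j-k_t+1\le j$. Passing through $z_{t-1}$ and $\val_x(u)$, we get
$$
\dist(a_i(u),a_{i-1}(u))\le2^{-i}+2^{-j}+4\cdot2^{-i}\le6\cdot2^{-i}.
$$

So step (3) recovers the points $a_{m_t}(u)$ correctly. The error of this point is at most $\eta_{t-1}+2^{-m_t}$ for the heavy child, and at most $2\cdot2^{-m_t}$ for a light child. By (\ref{equation:nonexpansive}), and counting the last rounding, the error of $z_t$ is at most
$$
\eta_{t-1}+\bigl(1+2(r-1)+1\bigr)2^{-m_t}=\eta_t ,
$$
as required.
\end{proof}

In the next statement we count only the bits that are stored. Operations that depend solely on $\phi$ and on the stored bits are free, as they are in a branching program.

\begin{proposition}
\label{proposition:memory}
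Let $\phi$ have size $s$ and root $o$. Then $\App(o,j_0)$ can be executed with $O(d(j_0+\log s))$ bits of memory.
\end{proposition}

\begin{proof}
Suppose $\App(v,j)$, at stage $t$, is waiting for the result of $\App(u,i)$. We let its stack frame consist of:
\begin{itemize}
\item[---] the numbers $k_t$ and $m_t-i$, in unary;
\item[---] the position of $t$ among the indices $t'$ with $k_{t'}=k_t$;
\item[---] the position of $u$ among the children of $v_t$;
\item[---] the colors recorded so far, of which there are at most $2k_t+r(m_t-i+1)$.
\end{itemize}
Each index $t'$ in the second item has $w_{t'}\ge2^{-k_t}|v|$, so there are at most $2^{k_t}$ such indices. Hence the frame takes $O(d\nu)$ bits, where
$$
\nu=k_t+m_t-i\ge1.
$$
The arguments $(v,j)$ are not stored. Indeed, $(v,j)$ and the frame determine $t$ and $(u,i)$. So the arguments of any call can be recomputed from $(o,j_0)$ by reading the stack from the bottom.

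Put $\beta=2+\log(2r)$ and $\Psi(v,j)=j+2\beta\log|v|$. We claim that
\begin{equation}
\label{equation:drop}
\nu\le3\bigl(\Psi(v,j)-\Psi(u,i)\bigr).
\end{equation}
If $u$ is heavy, then $i\le j-k_t$ and $|u|\le|v|$. Thus $\nu=2k_t+j-i\le3(j-i)$, which gives (\ref{equation:drop}). If $u$ is light, let $g=\log(|v|/|u|)$. Then $g\ge1$, and $|u|\le w_t$ gives $k_t\le g+\log(2r)+1\le\beta g$. Therefore
$$
\Psi(v,j)-\Psi(u,i)=(m_t-i)-k_t+2\beta g\ge\nu .
$$
This proves the claim.

Let $\Psi_0=\Psi(o,j_0)=O(j_0+\log s)$. Since $\Psi$ is positive, summing (\ref{equation:drop}) shows that the whole stack takes $O(d\Psi_0)$ bits. Moreover every call has $j\le\Psi_0$, and hence $m_t=O(\Psi_0)$. The one call that is running needs $O(1)$ nodes, counters and net points, and $O(m_t)$ colors. These also take $O(d\Psi_0)$ bits.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reasoning from unverified equalities}
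\label{section:depth}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the following theorem of Karchmer and Wigderson \cite{kw}. Let $A,B\subseteq\{0,1\}^n$ be disjoint and nonempty. Alice receives $x\in A$, Bob receives $y\in B$, and they must agree on an index $i$ with $x_i\ne y_i$. If a deterministic protocol achieves this with at most $D$ bits of communication, then some boolean formula of depth at most $D$ is true on $A$ and false on $B$.

The obvious protocol is a binary search in $\phi$, comparing two truth values at each step. Our players will compare only a color, and will proceed as if the values were equal whenever the colors match. These assumptions are checked later, and only for the values still in use. A false assumption costs some wasted work. The longer it has gone unnoticed, however, the larger is the discrepancy it reveals.

\begin{definition}
Suppose Alice holds a point $a$ and Bob holds a point $b$, attached to the same node. In the {\it test at level $i$}, Alice sends the color of $a^*=[a]_i$. Bob answers whether $N_i$ contains a point $b^*$ of that color with $\dist(b,b^*)\le2\cdot2^{-i}$. The pair $(a,b)$ is {\it $i$-safe} if either $a=b$ or $\dist(a,b)>2^{-i}$.
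\end{definition}

A test costs $O(d)$ bits. An $i$-safe pair is $i'$-safe for all $i'\ge i$. The points of a $0$-safe pair are equal.

\begin{proposition}
\label{proposition:test}
\mbox{}
\begin{itemize}
\item[(i)] If the test at level $i$ is negative, then $\dist(a,b)>2^{-i}$.
\item[(ii)] If it is positive, then $(a^*,b^*)$ is $(i-K)$-safe.
\item[(iii)] Suppose $(a,b)$ is $i$-safe. With at most $m$ tests the players can establish either that $(a,b)$ is $(i-m)$-safe, or that $\dist(a,b)>2^{-i}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) If $\dist(a,b)\le2^{-i}$, then $b^*=a^*$ qualifies.

(ii) This is Proposition \ref{proposition:nets}(iii).

(iii) Run the test at level $i+2$. If it is negative then $a\ne b$, whence $\dist(a,b)>2^{-i}$. Suppose it is positive. If $a^*=b^*$, then $\dist(a,b)\le\frac34\,2^{-i}$, whence $a=b$. If $a^*\neq b^*$, then
$$
\dist(a,b)>(2^K-3)\,2^{-i-2}>2^{-(i-1)}.
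$$
So after a positive test the pair is $(i-1)$-safe. Now iterate.
\end{proof}

\begin{definition}
A {\it piece} is a nonempty connected set $P$ of nodes of $\phi$. Its {\it root} is its topmost node. Its {\it holes} are the nodes outside $P$ whose parent is in $P$, and $\overline P$ is $P$ together with its holes. For $w\in P$, we let $P_w$ consist of $w$ and its descendants in $P$. A piece is {\it simple} if it has at most one hole or only one node.

A {\it state} $\sigma$ consists of a piece $P$ and an integer $j$, known to both players, and of a pair of points at each hole of $P$, one known to Alice and one to Bob. Using $x$ at the leaves and her points at the holes, Alice computes a value $a^\sigma(u)$ for every $u\in\overline P$. Bob likewise computes $b^\sigma(u)$ from $y$ and his points. We require that
\begin{equation}
\label{equation:gap}
\dist(a^\sigma(v),b^\sigma(v))\ge2^{-j}\quad\mbox{ at the root $v$ of $P$.}
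\end{equation}
We call $j$ the {\it level} of $\sigma$. A hole is {\it $i$-safe} if its pair of points is.
\end{definition}

A simple piece has at most $r$ holes. The level of a state is nonnegative, and it can always be increased without violating (\ref{equation:gap}). Note that (\ref{equation:gap}) is required whether or not the points at the holes are equal.

Let $\sigma,\sigma'$ be states with pieces $P,P'$. We say that $\sigma'$ {\it refines $\sigma$ with error $\eta$} if $P'\subseteq P$, the common holes of $P$ and $P'$ carry the same points in both states, and
$$
\dist(a^{\sigma'}(u),a^\sigma(u))\le\eta,\qquad
\dist(b^{\sigma'}(u),b^\sigma(u))\le\eta\qquad\mbox{for all }u\in\overline{P'}.
$$
The holes of $P'$ that are not holes of $P$ are called {\it new}. They are nodes of $P$. Refinements compose, and their errors add.

\begin{proposition}
\label{proposition:halve}
Let $\sigma$ be a state of level $j$ with a simple piece $P$. With at most $2(r+1)$ tests the players reach a state of level $j+c$ that refines $\sigma$ with error $2^{-j}$. Its piece is simple and has at most $\max(1,|P|/2)$ nodes, and its new holes are $(j+c-K)$-safe.
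\end{proposition}

\begin{proof}
We first describe how to {\it cut} any state, of level $i$ and with piece $Q$, at a node $w\in Q$ other than the root. The players test their values of $w$ at level $i+3$.

If the test is negative, they pass to $Q_w$ and keep their points. By Proposition \ref{proposition:test}(i), this is a state of level $i+3$.

If the test is positive, they pass to $Q\setminus Q_w$ and place $a^*,b^*$ at the new hole $w$. This hole is $(i+3-K)$-safe. By (\ref{equation:nonexpansive}), each value of Alice changes by at most $2^{-i-3}$, and each value of Bob by at most $2^{-i-2}$. The two values at the root remain at least $\frac58\,2^{-i}$ apart, so we again have a state of level $i+3$.

In both cases the cut is a refinement with error $2^{-i-2}$.

To {\it isolate} a node $z\in Q$, the players cut at $z$ and then at each child of $z$, skipping any node that is the root of the current piece or lies outside it. After at most $r+1$ cuts, the piece is $\{z\}$ or a component of $Q\setminus\{z\}$.

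If $|P|=1$, no cut is needed. Otherwise $P$ has at most one hole. The players isolate a centroid of $P$, that is, a node whose removal leaves components of size at most $|P|/2$. The resulting piece has at most $|P|/2$ nodes, and is simple or has exactly two holes. If it is not simple, they also isolate the lowest common ancestor $z$ of the two holes. The component above $z$ then has the single hole $z$, and each component below $z$ has at most one hole. So the final piece is simple.

At most $2(r+1)$ cuts were made, so by (\ref{equation:constants}) the level is at most $j+c$. The players increase it to $j+c$. Every new hole is $(j+c-K)$-safe, and the total error is at most $\sum_{t\ge0}2^{-j-3t-2}<2^{-j}$.
\end{proof}

The next proposition is the heart of the argument. It recognizes two kinds of progress: halving the piece, counted by $p$, and doubling the discrepancy at its root, counted by $q$.

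\begin{proposition}
\label{proposition:phase}
Let $L\geq 1$ be a power of $2$, and let $\sigma$ be a state of level $j$ with a simple piece $P$. With $O(L\log(2L))$ tests the players reach a state $\sigma'$, of level $j'$ and with a simple piece $P'$, such that:
\begin{itemize}
\item[(i)] for some integers $p,q\ge0$ with $p+q=L$,
$$|P'|\le\max(1,2^{-p}|P|)\quad\mbox{ and }\quad j'=j+cp-q;$$
\item[(ii)] $\sigma'$ refines $\sigma$ with error $(2^L-1)2^{-j}$;
\item[(iii)] every new hole is $(j'-KL)$-safe.
\end{itemize}
\end{proposition}

\begin{proof}
{\it Basis, $L=1$.} This is Proposition \ref{proposition:halve}, with $p=1$ and $q=0$.

\smallskip
\noindent{\it Induction step, from $L$ to $2L$.} The players apply the induction hypothesis twice. They pass from $\sigma$ to $\sigma_1$ and then to $\sigma_2$, of levels $j_1$ and $j_2$. By (i),
\begin{equation}
\label{equation:levels}
j_1\ge j-L,\qquad j_2\ge j_1-L,\qquad j_2\le j+2cL.
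\end{equation}
The state $\sigma_2$ satisfies (i) for $2L$, with the two values of $p$ added and the two values of $q$ added. It also satisfies (ii) for $2L$, because
\begin{equation}
\label{equation:error}
(2^L-1)2^{-j}+(2^L-1)2^{-j_1}\le(2^{2L}-1)2^{-j}.
\end{equation}

Consider the holes of $\sigma_2$ that are new with respect to $\sigma$. There are at most $r$ of them. Each is $(j_1-KL)$-safe or $(j_2-KL)$-safe, according as it was created in the first or in the second application. By (\ref{equation:levels}), each is $i$-safe for
$$
i=j_2-(K-1)L .
$$
The players apply Proposition \ref{proposition:test}(iii) to each of these holes, with $m=(K+1)L$.

\smallskip
\noindent{\it Case 1: all of them are found to be $(j_2-2KL)$-safe.} Then $\sigma'=\sigma_2$ satisfies (i)--(iii) for $2L$.

\smallskip
\noindent{\it Case 2: at one of them, say $w$, the two points are found to be more than $2^{-i}$ apart.} By (\ref{equation:constants}) and (\ref{equation:levels}),
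$$
i\le j+2cL-(2c+4)L=j-4L.
$$
The node $w$ belongs to $P$. By (\ref{equation:error}), its values in the original state satisfy
$$
\dist(a^\sigma(w),b^\sigma(w))>(2^{4L}-2\cdot2^{2L})\,2^{-j}\ge2^{-(j-2L)}.
$$
The players now discard $\sigma_1$ and $\sigma_2$. They take the piece $P_w$, with the points that its holes had in $\sigma$. By the last inequality this is a state $\sigma'$ of level $j-2L$. The piece $P_w$ is simple, because it is contained in $P$ and all its holes are holes of $P$. Condition (i) holds with $p=0$ and $q=2L$. Condition (ii) holds with error $0$. There are no new holes, so (iii) holds too.

\smallskip
If $T(L)$ denotes the largest number of tests used, then
$$
T(1)\le2(r+1),\qquad T(2L)\le2T(L)+r(K+1)L .
$$
Hence $T(L)=O(L\log(2L))$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}
\label{section:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{theorem}
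\label{theorem:main}
Let $(M,\rho)$ be a truth space of dimension at most $d$. Let $\phi(X_1,\dots,X_n)$ be an $M$-valued formula of size $s$ and sensitivity $\Lambda$, with connectives of arity at most $r$. Let $0<\varepsilon\le1$, and let $A,B\subseteq\{0,1\}^n$ satisfy
$$
\rho(\phi(x),\phi(y))\ge\varepsilon\quad\mbox{ for all }x\in A,\ y\in B.
$$
Put $\ell=\log(4s\Lambda/\varepsilon)$. Then:
\begin{itemize}
\item[(i)] Some branching program of size $2^{O(d\ell)}$ accepts all of $A$ and rejects all of $B$.
\item[(ii)] Some boolean formula in $X_1,\dots,X_n$ of depth $O(d\ell\log\ell)$ is true on $A$ and false on $B$.
\end{itemize}
The implied constants depend only on $r$.
\end{theorem}

\begin{proof}
We may assume that $A$ and $B$ are nonempty. Let $j=\lceil\log(\Lambda/\varepsilon)\rceil$. By Proposition \ref{proposition:rescale}, at the root $o$ we have $\dist(\phi(x),\phi(y))\ge2^{-j}$ for all $x\in A$ and $y\in B$.

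\smallskip
(i) Run $\App(o,j+3)$, and accept iff the result is within $2^{-j-2}$ of some $\phi(x)$ with $x\in A$. By Proposition \ref{proposition:correct}, this accepts all of $A$ and rejects all of $B$. By Proposition \ref{proposition:memory}, the computation has $2^{O(d\ell)}$ configurations. It accesses the input only by reading the variable at a leaf, and it always halts. The configurations, paired with a step counter to ensure acyclicity, yield the required program.

\smallskip
(ii) Given $x\in A$ and $y\in B$, the whole tree is a simple piece without holes, and it forms a state of level $j$. Let $h=\lceil\log s\rceil$, and let $L\geq 1$ be the least power of $2$ with $L\ge j+(c+1)h$. Then $L=O(\ell)$. The players apply Proposition \ref{proposition:phase}, exchanging $O(d\ell\log\ell)$ bits. Since levels are nonnegative,
$$
0\le j'=j+(c+1)p-L\le(c+1)(p-h).
$$
Thus $p\ge h$, and the final piece is a single node $v$. All its holes are new, and
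$$
j'-KL\le(1+c-K)L<0 .
$$
So at every hole the two players hold the same point. On the other hand, by (\ref{equation:gap}) their values of $v$ differ. This is impossible if $v$ carries a connective. Therefore $v$ is a leaf, and its variable $X_i$ satisfies $x_i\ne y_i$. The Karchmer--Wigderson theorem completes the proof.
\end{proof}

We say that a connective on $[0,1]$ is {\it computable in linear space} if, from arguments with $m$ binary digits, its value can be computed to within $2^{-m-1}$ in space $O(m)$. The \luk\ connectives, the product and the mean are all of this kind.

\begin{corollary}
\label{corollary:logspace}
The following problems are solvable in deterministic logarithmic space.
\begin{itemize}
\item[(i)] The Approximate Value problem, for any fixed finite set of nonexpansive connectives computable in linear space.
\item[(ii)] The exact evaluation of a formula over $\{0,1,\dots,m\}$ whose connectives have arity at most $r$ and are given by tables in the input, provided that changing one argument by $1$ always changes the value by at most $1$.
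\end{itemize}
\end{corollary}

\begin{proof}
(i) Let $N_0=\{0\}$. For $i\ge1$ let $N_i$ consist of the numbers $k2^{-i}\in[0,1]$, colored by $k$ modulo $16$. Section \ref{section:space} used Proposition \ref{proposition:nets}(iii) only to ensure that distinct points of one color are more than $12\cdot2^{-i}$ apart. So it applies to these nets, with the values of the leaves supplied by $V$.

We check that the operations treated as free in Proposition \ref{proposition:memory} take logarithmic space. Sizes of subformulas, heavy children and the numbers $k_t$ are obtained by counting symbols. Replaying the stack needs a constant number of pointers and counters. Decoding is arithmetic on numbers of logarithmic length. Wherever $[a]_i$ occurs, any point of $N_i$ within $2^{-i}$ of $a$ will do. Such a point is found by computing $a$ to within $2^{-i-1}$ and rounding. None of these operations makes a recursive call, so they can share one work area.

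It remains to approximate $V(\phi)$ with error less than $1/(2m)$, and to compare the result with $\tau+1/(2m)$.

(ii) Divide all values by $m$, and extend each table to the unit cube by multilinear interpolation on the cells of the grid. Within a cell, each partial derivative is a convex combination of slopes along edges. So the extensions are nonexpansive. They can be computed to $i$ digits in space $O(i)$ plus the logarithm of the input length. Proceed as in (i), and round to the nearest multiple of $1/m$.
\end{proof}

We now return to \cite{mp}. For $e\ge2$ and $w\in\{0,1\}^n$, let $w\toe$ be obtained from $w$ by replacing $0$ with $\frac1{e+1}$ and $1$ with $\frac e{e+1}$. By \cite[Proposition 3.2]{mp}, the points $w\toe$ are exactly the valuations satisfying
$$
\theta_{n,e}=\bigwedge_{i=1}^n\bigl((X_i^e\leftrightarrow\neg X_i)\vee(X_i\leftrightarrow\neg\,(e\centerdot X_i))\bigr),
$$
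where $X^e$ and $e\centerdot X$ are the $e$-fold $\odot$-product and $\oplus$-sum. The Stable Consequence problem is reduced in \cite{mp} to questions of the form $\theta_{n,e}\vdash\phi$. This relation holds iff every valuation giving $\theta_{n,e}$ the value $1$ also gives $\phi$ the value $1$.

Recall that the functions definable in \L$_\infty$ are the {\it McNaughton functions}, that is, the continuous piecewise linear maps $[0,1]^k\to[0,1]$ with integer coefficients.

\begin{corollary}
\label{corollary:luk}
Let $\phi(X_1,\dots,X_n)$ be a formula of size $s$ whose primitive connectives are arbitrary nonexpansive McNaughton functions of arity at most $r$. Let $e\ge2$ and $t=2se$. Then the set
$$
A=\{w\in\{0,1\}^n\mid\phi\mbox{ has value $1$ at }w\toe\}
$$
is decided by a branching program of size $t^{O(1)}$, and is defined by a boolean formula $\phi^\flat(X_1,\dots,X_n)$ of size $t^{O(\log\log t)}$. In particular, $\theta_{n,e}\vdash\phi$ iff $\phi^\flat$ is a boolean tautology.
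\end{corollary}

\begin{proof}
Give each leaf the map $y\mapsto y\toe$. Since the coefficients are integers, all values are multiples of $\frac1{e+1}$. Apply Theorem \ref{theorem:main} to $A$ and its complement, with $d=\Lambda=1$ and $\varepsilon=\frac1{e+1}$.
\end{proof}

The last two propositions delimit Theorem \ref{theorem:main}. The first shows that it cannot be obtained by first rewriting $\phi$ as an equivalent shallow piecewise linear formula. Its proof is the familiar count of linear pieces.

\begin{proposition}
\label{proposition:nobalance}
Let $\delta_0=X_0$ and $\delta_n=(\delta_{n-1}\leftrightarrow X_n)$. Over any fixed finite set of continuous piecewise linear connectives, every formula that agrees with $\delta_n$ on $[0,1]^{n+1}$ has depth $\Omega(n)$.
\end{proposition}

\begin{proof}
We have $(a\leftrightarrow b)=1-|a-b|$. Put $X_i=1-2^{-i}$ for $i\ge1$. By induction on $n$, the resulting function of $X_0$ maps each of $2^n$ consecutive intervals linearly onto $[1-2^{-n},1]$. So it has $2^n$ linear pieces.

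On the other hand, each connective has a bounded number of pieces along any segment. Hence a formula of depth $D$ has at most $C^D$ pieces along a segment, where $C$ depends only on the set of connectives.
\end{proof}

The second shows what happens when one expanding connective is admitted without charging it to $\Lambda$. Its hypothesis holds for $X\oplus X$ and for $X\odot X$. It also holds, after fixing all arguments but one, for every continuous piecewise linear connective that is not nonexpansive.

\begin{proposition}
\label{proposition:expanding}
Let $g\colon[0,1]\to[0,1]$ satisfy $|g(a)-g(b)|\ge\lambda|a-b|$ on an interval $[\alpha,\alpha+\eta]\subseteq[0,1]$, where $\lambda>1$ and $\eta>0$. Then for every branching program of size $S\ge2$ there is a formula of size $O(S\log S)$, built from $g$ and from nonexpansive connectives of arity at most $2$, that separates the accepted inputs from the rejected ones with margin $\eta/S$. The implied constant depends on $\lambda$.
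\end{proposition}

\begin{proof}
A nonexpansive map $h$ from a nonempty subset of a cube into $[0,1]$ extends to the whole cube, by $a\mapsto\min(1,\inf_b(h(b)+\|a-b\|_1))$. In particular there is a nonexpansive $h$ with $h(g(\alpha+a))=\min(1,\lambda a)$ for $a\in[0,\eta]$. Thus $E(a)=h(g(\alpha\oplus a))$ equals $\lambda a$ whenever $\lambda a\le\eta$.

Identify the nodes of the program, in topological order, with the elements of $G=\{i\eta/S\mid0\le i<S\}$. For each node $v$ define $f_v\colon G\times\{0,1\}\to G$ as follows. If $v$ is not a sink, $f_v(v,b)$ is the successor of $v$ along the edge $b$. In all other cases $f_v(u,b)=u$. Begin with the start node and apply the $f_v$ in topological order, feeding each the variable read at $v$. The result is the sink that the program reaches.

Let $k=\lceil\log S/\log\lambda\rceil$. The range of $\lambda^{-k}f_v$ has diameter at most $\eta/S$, while distinct points of its domain are at least $\eta/S$ apart. So $\lambda^{-k}f_v$ extends to a nonexpansive connective. Applying $E$ to its value $k$ times gives back $f_v$.
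\end{proof}

Consequently, if Theorem \ref{theorem:main}(ii) held for these formulas with $1$ in place of $\Lambda$, then every branching program of size $S$ would have boolean depth $O(\log S\log\log S)$. The classical bound is $O(\log^2S)$ \cite{borodin}. The same would follow if the factor $d$ could be dropped, since every operation on a set with the discrete metric is nonexpansive.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Suppose we wish to refine the bookkeeping of \cite{mp}. We may weight the premises, average or multiply their degrees of reliability, measure the disagreement between two groups of them, and nest these operations to any depth. All these operations are nonexpansive. By Theorem \ref{theorem:main}, whatever such a formula decides with an inverse polynomial margin is also decided by a branching program of polynomial size, and by a boolean formula of nearly polynomial size in the same variables. Conversely, a boolean function requiring formulas of size $n^{\omega(\log\log n)}$ has no formulas of polynomial size and inverse polynomial margin in any of these logics.

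The theorem also applies outside logic. Consider a machine with $k$ registers holding numbers in $[0,1]$. At each of $s$ steps it reads a prescribed input bit $b$ and applies a map $f_b$ that is nonexpansive for the maximum norm. The maps may vary from step to step. Using the connectives $(1-b)f_0+bf_1$, the machine becomes a formula with values in $[0,1]^k$. So its decisions with margin $s^{-O(1)}$ have boolean depth $O(k\log s\log\log s)$, with no assumption of linearity, smoothness or strict contraction.

We have not proved a uniform version of Theorem \ref{theorem:main}(ii). Nor do we know whether its factor $\log\ell$ is necessary. This factor arises because each level of the recursion in Proposition \ref{proposition:phase} spends the same total number of tests on verification. Removing it would show that, for bounded arity and inverse polynomial margins, nonexpansive formulas and boolean formulas are polynomially equivalent.

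\end{document}
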